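\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{mechanism}{Mechanism QOP}

\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M}
\newcommand{\priv}{\mathrm{priv}}
\newcommand{\app}{\mathrm{app}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Quadratic Objective Perturbation:\\ An Elementary Proof of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

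\begin{document}
\maketitle

\begin{abstract}
\noindent
Quadratic Objective Perturbation (QOP) makes empirical risk minimization differentially private by adding a random quadratic form to the objective, and it allows losses with unbounded gradients. Cortild and Cartis prove its privacy by applying the coarea formula on the space of symmetric matrices, and then use two approximation arguments to cover nonsmooth regularizers and constraints. We give a short and elementary proof. After adding a vanishing random linear term, the minimizer and the random matrix have an explicit joint density, and replacing a datapoint amounts to translating the matrix variable. A single limit removes the linear term and covers regularizers and constraints. The argument yields the full theorem, including inexact solves, and lowers the required curvature parameter by a factor of at least two.

\vspace{1em}\noindent\textbf{Keywords.} Differential Privacy, Objective Perturbation, Random Matrices, Change of Variables.
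\end{abstract}

\section{Introduction}

Many learning tasks take the form of Empirical Risk Minimization. For a dataset $\D=(z_1,\dots,z_n)\in\X^n$, one solves
\begin{equation}\label{eq:p}\tag{P}
    \min_{\theta\in C}\Big\{\J(\theta;\D)=\sum_{i=1}^n\ell(\theta;z_i)+r(\theta)\Big\},
\end{equation}
with a convex loss $\ell$, a convex regularizer $r$ and a convex set $C\subset\R^d$. A solution of \eqref{eq:p} can reveal individual datapoints. \emph{Differential Privacy} (DP) prevents this by requiring that the law of the published model barely change when one datapoint is replaced \citep{DR14}.

\paragraph{Linear Objective Perturbation.} The classical mechanism of \citet{CMS11} adds a random linear term to a strongly convex objective. For smooth unconstrained problems its analysis is short, because the optimality condition is a bijection between the noise and the minimizer. The output density then comes from a change of variables in $\R^d$. \citet{KST12} reach nonsmooth and constrained problems by passing privacy guarantees to limits. Both works assume uniformly bounded loss gradients.

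\paragraph{Quadratic Objective Perturbation.} \citet{CC26} need a bound on the gradients at one public point $\theta_c$ only. They draw a positive definite matrix $W$ and a Gaussian vector $a$, and consider
\begin{equation}\label{eq:ppriv}\tag{P-Priv}
    \theta_\priv(\D,W,a)=\argmin_{\theta\in C}\Big\{\J(\theta;\D)+a^T(\theta-\theta_c)+\frac{\sigma^2}{2}(\theta-\theta_c)^TW(\theta-\theta_c)\Big\}.
\end{equation}
Up to a constant, the perturbation is a quadratic form centered at $\theta_c-\sigma^{-2}W^{-1}a$. Their main theorem states that a noisy approximate solution of \eqref{eq:ppriv} is $(\varepsilon,\delta)$-DP.

Their proof freezes the linear term and studies the minimizer as a function of $W$. This map goes from $d(d+1)/2$ dimensions to $d$, so it calls for the coarea formula and for integration over fibers. We reverse the roles. We freeze $W$, let an arbitrarily small random linear term supply the density, and integrate over $W$ last. The comparison of adjacent datasets then becomes a pointwise inequality between two explicit functions.

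\paragraph{Related Works.} The only earlier proof of the theorem known to us is that of \citet{CC26}. We keep two of its ideas: re-centering the losses at $\theta_c$, and absorbing a change of datapoint in a translation of $W$ of rank at most two. The density formula for fixed $W$ is that of \citet{CMS11}, and the principle of taking limits is due to \citet{KST12}. Protecting an inexact solve by output noise goes back to \citet{INS19}. For sharper analyses of the linear mechanism, see \citet{RKW23} and \citet{WA26}, the latter of whom use a one-sided determinant comparison similar to ours. We also borrow three standard devices: the rank-one secant term of the BFGS update \citep{NW06}, log-sum-exp smoothing \citep{Nes05}, and the truncation of test functions used to prove composition theorems \citep[Appendix B]{DR14}.

\paragraph{Contributions.}
\begin{enumerate}
    \item We prove the privacy theorem of \citet{CC26} in full, using none of their lemmas and no geometric measure theory. The only privacy result we invoke is the Gaussian mechanism.
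    \item At no extra cost, the proof at least halves the lower bound on $\sigma^2$, and it uses only the trace of the Hessians in place of their rank.
\end{enumerate}

\paragraph{Structure.} Section \ref{sec:prelims} fixes the setting. Section \ref{sec:results} states the mechanism and the theorem, with the idea of the proof. Section \ref{sec:comparison} compares the two analyses, and Appendix \ref{sec:proof} contains the complete proof.

\section{Assumptions and Preliminaries}\label{sec:prelims}

The assumptions below are those of \citet{CC26}, without the moment bounds on $W$ that they need only for utility.

\subsection{Problem Assumptions}

\begin{assumption}[Problem Assumption]\label{ass:problem}
    The following hold.
    \begin{itemize}
        \item Every loss $\ell(\cdot;z)\colon\R^d\to\R$ is convex and $C^2$, its gradient is $L$-Lipschitz, and its Hessian has rank at most $\rho$.
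        \item For a public point $\theta_c$ and all $z,z'\in\X$, we have $\|\nabla\ell(\theta_c;z)-\nabla\ell(\theta_c;z')\|\le\Delta_c$.
        \item The set $C$ is nonempty, closed and convex, and $r\colon\R^d\to\R$ is convex. Neither depends on the datapoints.
    \end{itemize}
\end{assumption}

The constants $L$ and $\rho$ enter the proof only through the bounds
\begin{equation}\label{eq:hessian}
    0\preceq\nabla^2\ell(\theta;z)\preceq LI\quad\text{and}\quad\tr\nabla^2\ell(\theta;z)\le\rho L.
\end{equation}

\paragraph{Notation.} The space $\Sym^d$ of symmetric $d\times d$ matrices carries Lebesgue measure, and we set $E_s=\{W\in\Sym^d: W\succeq sI\}$. We abbreviate $\E[Y\mathbf 1_{\{W\in E_s\}}]$ to $\E[Y;E_s]$.

\paragraph{Approximate Solutions.} Let $\sigma>0$ and $W\succ0$. By strong convexity, $\theta_\priv$ exists, is unique, and is continuous in $(W,a)$. A point $\theta_\app\in C$ is \emph{$\tau$-accurate} if its objective value in \eqref{eq:ppriv} exceeds the minimum by at most $\tau$. For $W\in E_\alpha$ with $\alpha>0$, the objective is $\alpha\sigma^2$-strongly convex, so such a point satisfies
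\begin{equation}\label{eq:radius}
    \|\theta_\app-\theta_\priv\|\le R:=\sqrt{2\tau/(\alpha\sigma^2)}.
\end{equation}

\subsection{Differential Privacy}

\begin{definition}[Differential Privacy]
    A mechanism $\M$ is \emph{$(\varepsilon,\delta)$-DP} if
    \[
        \Prob(\M(\D)\in S)\le e^\varepsilon\,\Prob(\M(\D')\in S)+\delta
    \]
    for all Borel sets $S$ and all $\D,\D'\in\X^n$ that differ in at most one datapoint.
\end{definition}

\begin{lemma}[Gaussian Mechanism]\label{lem:gauss}
    Let $\varepsilon,\delta\in(0,1)$ and $Z\sim\mathcal N(0,s^2I)$ with $s\ge\frac{\Delta}{\varepsilon}\sqrt{2\log(1.25/\delta)}$. If $\|x-x'\|\le\Delta$, then every Borel function $v\colon\R^d\to[0,1]$ satisfies
    \[
        \E[v(x+Z)]\le e^\varepsilon\,\E[v(x'+Z)]+\delta.
    \]
\end{lemma}

For indicator functions this is \citet[Theorem A.1]{DR14}, as restated in \citet[Theorem 1]{BW18}. Integrating over the level sets of $v$ gives the form above.

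\subsection{Random Matrix Theory}

\begin{assumption}[Random Matrix Assumption]\label{ass:matrix}
    The matrix $W\sim\mathcal W$ is almost surely positive definite and has a density $q$ on $\Sym^d$. There are $\alpha,\alpha_1>0$ with
    \begin{equation}\label{eq:tails}
        \Prob(W\in E_\alpha)\ge1-\delta_3\quad\text{and}\quad
        \frac{\Prob(\alpha\le\lambda_{\min}(W)\le\alpha+\alpha_1)}{\Prob(W\in E_\alpha)}\le\delta_1,
    \end{equation}
    and there is a nondecreasing $f\colon\mathbb Z_+\to\R$ with
    \begin{equation}\label{eq:ratio}
        q(W+U)\le e^{\|U\|_\op f(\rank U)}\,q(W)\quad\text{whenever $W\in E_\alpha$, $U\in\Sym^d$ and $W+U\succeq0$.}
    \end{equation}
\end{assumption}

Necessarily $f(2)\ge f(1)\ge0$. To see this, take $W\in E_\alpha$ with $q(W)>0$ and apply \eqref{eq:ratio} in both directions between $W$ and $W+e_1e_1^T$.

\section{Quadratic Objective Perturbation: Privacy Guarantee}\label{sec:results}

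\begin{mechanism}[\citealp{CC26}]
    On input $\D$, with parameters $\sigma>0$ and $\sigma_0,\tilde\sigma,\tau\ge0$:
    \begin{enumerate}
        \item Sample independent $W\sim\mathcal W$ and $a\sim\mathcal N(0,\sigma_0^2I)$.
        \item Find a $\tau$-accurate point $\theta_\app$ for \eqref{eq:ppriv}.
        \item Output $\M(\D)=\theta_\app+b$, where $b\sim\mathcal N(0,\tilde\sigma^2I)$ is independent of all earlier steps.
    \end{enumerate}
\end{mechanism}

The solver in the second step may be randomized, and it may depend on $(\D,W,a)$ in any measurable way.

\begin{theorem}[Differential Privacy of Mechanism QOP]\label{thm:main}
    Let the Problem Assumption \ref{ass:problem} and the Random Matrix Assumption \ref{ass:matrix} hold. Split $\varepsilon\in(0,1)$ and $\delta>0$ into nonnegative parts as $\varepsilon=\varepsilon_0+\varepsilon_1+\varepsilon_2$ and $\delta=\delta_0+\delta_1+\delta_2+\delta_3$. If
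    \begin{equation}\label{eq:gaussnoise}
        \sigma_0\ge\frac{\Delta_c}{\varepsilon_0}\sqrt{2\log\frac{1.25}{\delta_0}},\qquad
        \tilde\sigma\ge\frac{2}{\varepsilon_2}\sqrt{\frac{2\tau}{\alpha\sigma^2}}\sqrt{2\log\frac{1.25}{\delta_2}},
    \end{equation}
    and
    \begin{equation}\label{eq:sigma}
        \sigma^2\ge\max\Big(\frac{L}{\varepsilon_1}\Big(f(2)+\frac{\rho+1}{\alpha}\Big),\ \frac{L}{\alpha_1}\Big),
    \end{equation}
    then Mechanism QOP is $(\varepsilon,\delta)$-DP. One may take $\sigma_0=\varepsilon_0=\delta_0=0$ when $\Delta_c=0$, and $\tilde\sigma=\varepsilon_2=\delta_2=0$ when $\tau=0$.
\end{theorem}

The main theorem of \citet{CC26} has the same conclusion under \eqref{eq:gaussnoise} and
\begin{equation}\label{eq:sigmaold}
    \sigma^2\ge\max\Big(\frac{2L}{\varepsilon_1}\Big(f(2)+\frac{2(2\rho+2)}{\alpha}\Big),\ \frac{2L}{\alpha_1}\Big).
\end{equation}
This threshold is at least twice the one in \eqref{eq:sigma}, so Theorem \ref{thm:main} contains their result.

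\begin{proof}[Proof Idea]
    Let $F$ be smooth and convex, and let $\xi$ be a random vector with density $\varphi$, independent of $W$. The minimizer of $F(\theta)+\frac12\theta^TW\theta-\xi^T\theta$ and the matrix $W$ have the joint density
    \[
        \varphi\big(\nabla F(\theta)+W\theta\big)\cdot q(W)\cdot\det\big(\nabla^2F(\theta)+W\big).
    \]
    Fix $\theta$ and exchange one re-centered loss in $F$. A small translation of $W$, of rank at most two, restores the first factor exactly, while the other two change by bounded factors. The resulting inequality does not depend on $\varphi$ or on the part of $F$ that was kept. It therefore survives a limit in which $\xi$ vanishes and that part becomes nonsmooth. Two uses of the Gaussian mechanism then pay for the re-centering and for the solver error. Appendix \ref{sec:proof} gives the details.
\end{proof}

\section{Comparison to the Original Analysis}\label{sec:comparison}

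Table \ref{tab:comparison} lists what replaces each step of the proof in \citet[Appendices B, C and E]{CC26}. The one object we add is the auxiliary vector $\xi$. It is not part of the mechanism and uses no privacy budget, and it disappears in the same limit that handles $r$ and $C$.

\begin{table}[ht]
    \centering
    \caption{The steps of the two proofs.}\label{tab:comparison}
    \smallskip
    \begin{tabular}{|p{0.19\linewidth}|p{0.42\linewidth}|p{0.28\linewidth}|}\hline
        \textbf{Step} & \textbf{Cortild and Cartis} & \textbf{This work}\\ \hline
        Density & Coarea formula, implicit differentiation in $W$, a Gram determinant, and a separate case for $\theta_\priv=\theta_c$ & Change of variables in $\R^d$\\ \hline
        Adjacent datasets & Hausdorff integrals over fibers, each split into a good and a bad part & One pointwise inequality\\ \hline
        Regularizer and constraint & Mollification, then exact penalization, each with its own convergence proof & One limit\\ \hline
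        Accounting & Conditioning, two additional releases, and adaptive composition & A chain of four inequalities\\ \hline
    \end{tabular}
\end{table}

\section{Conclusion}

The privacy of QOP follows from the density formula of linear objective perturbation and the translation invariance of Lebesgue measure on symmetric matrices. This route also gives a smaller admissible curvature parameter.

\textbf{Future Work.} We do not know how close \eqref{eq:sigma} is to optimal. For a specific law such as the Wishart distribution, averaging the density ratio of $W$, in place of the worst-case bound \eqref{eq:ratio}, may reduce it further.

\begin{thebibliography}{99}

\bibitem[Balle and Wang(2018)]{BW18}
Balle, B. and Wang, Y.-X. (2018). Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In \emph{International Conference on Machine Learning}. arXiv:1805.06530.

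\bibitem[Chaudhuri et~al.(2011)]{CMS11}
Chaudhuri, K., Monteleoni, C., and Sarwate, A.~D. (2011). Differentially private empirical risk minimization. \emph{Journal of Machine Learning Research}, 12:1069--1109.

\bibitem[Cortild and Cartis(2026)]{CC26}
Cortild, D. and Cartis, C. (2026). Quadratic objective perturbation: Curvature-based differential privacy. arXiv:2605.05905, revised version.

\bibitem[Dwork and Roth(2014)]{DR14}
Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407.

\bibitem[Iyengar et~al.(2019)]{INS19}
Iyengar, R., Near, J.~P., Song, D., Thakkar, O., Thakurta, A., and Wang, L. (2019). Towards practical differentially private convex optimization. In \emph{IEEE Symposium on Security and Privacy}.

\bibitem[Kifer et~al.(2012)]{KST12}
Kifer, D., Smith, A., and Thakurta, A. (2012). Private convex empirical risk minimization and high-dimensional regression. In \emph{Conference on Learning Theory}.

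\bibitem[Nesterov(2005)]{Nes05}
Nesterov, Y. (2005). Smooth minimization of non-smooth functions. \emph{Mathematical Programming}, 103:127--152.

\bibitem[Nocedal and Wright(2006)]{NW06}
Nocedal, J. and Wright, S.~J. (2006). \emph{Numerical Optimization}. Springer, second edition.

\bibitem[Redberg et~al.(2023)]{RKW23}
Redberg, R., Koskela, A., and Wang, Y.-X. (2023). Improving the privacy and practicality of objective perturbation for differentially private linear learners. In \emph{Advances in Neural Information Processing Systems 36}.

\bibitem[Rockafellar(1970)]{Roc70}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Watkins and Arora(2026)]{WA26}
Watkins, A. and Arora, R. (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

\end{thebibliography}

\appendix

\section{Privacy Analysis -- Proof of Theorem \ref{thm:main}}\label{sec:proof}

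We first show that $W$ hides the exchange of two losses that are both minimized at the origin. We then account for the two Gaussian vectors.

\subsection{Release of Exact Minimizer}

\begin{lemma}[Exchange of One Loss]\label{lem:exchange}
    Let the Random Matrix Assumption \ref{ass:matrix} hold, and let $h\colon\R^d\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. Let $t\ge0$, and for $i=1,2$ let $g_i\in C^2(\R^d)$ satisfy $\nabla g_i(0)=0$, $0\preceq\nabla^2g_i\preceq tI$ and $\tr\nabla^2g_i\le\rho t$. Define
    \[
        \theta_i=\argmin_{\theta\in\R^d}\Big\{h(\theta)+g_i(\theta)+\tfrac12\theta^TW\theta\Big\}
        \quad\text{and}\quad
        \eta=t\Big(f(2)+\frac{\rho+1}{\alpha}\Big).
    \]
    Then every Borel function $\psi\colon\R^d\to[0,1]$ satisfies
    \begin{equation}\label{eq:exchange}
        \E[\psi(\theta_1);E_{\alpha+t}]\le e^\eta\,\E[\psi(\theta_2);E_\alpha].
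    \end{equation}
\end{lemma}

\begin{proof}
    \textbf{Part 1. Smooth Objective with a Random Linear Term.}
    We first prove \eqref{eq:exchange} when $h$ is finite and $C^2$ and the term $-\xi^T\theta$ is added to both objectives. Here $\xi$ is independent of $W$ and has a density $\varphi$. The optimality condition for $\theta_i$ reads
    \[
        \xi=\nabla h(\theta)+\nabla g_i(\theta)+W\theta.
    \]
    For fixed $W\succ0$, the right-hand side is a $C^1$ function of $\theta$ with positive definite Jacobian. It is a bijection of $\R^d$, since each $\xi$ yields exactly one minimizer. By a change of variables, $(\theta_i,W)$ has the joint density
    \begin{equation}\label{eq:density}
        p_i(\theta,W)=\varphi\big(\nabla h(\theta)+\nabla g_i(\theta)+W\theta\big)\cdot q(W)\cdot\det\big(\nabla^2h(\theta)+\nabla^2g_i(\theta)+W\big).
    \end{equation}

    Fix $\theta$ and let $u_i=\nabla g_i(\theta)$. Then $u_i=H_i\theta$ with $H_i=\int_0^1\nabla^2g_i(s\theta)\,ds$, and $H_i^2\preceq tH_i$ gives $\|u_i\|^2\le t\,u_i^T\theta$. Set $B_i=u_iu_i^T/(u_i^T\theta)$, or $B_i=0$ if $u_i=0$. This matrix is positive semidefinite, has rank at most one and trace at most $t$, and maps $\theta$ to $u_i$. Hence $U=B_2-B_1$ satisfies
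    \[
        U\theta=u_2-u_1,\qquad\rank U\le2,\qquad -tI\preceq U\preceq tI.
    \]

    Suppose that $W+U\in E_{\alpha+t}$, which forces $W\in E_\alpha$. We compare the three factors of $p_1(\theta,W+U)$ with those of $p_2(\theta,W)$.
    \begin{enumerate}
        \item The arguments of $\varphi$ coincide, because $u_1+U\theta=u_2$.
        \item By \eqref{eq:ratio}, we have $q(W+U)\le e^{tf(2)}q(W)$.
        \item Let $A=\nabla^2h(\theta)+\nabla^2g_2(\theta)+W\succeq\alpha I$ and $P=\nabla^2g_1(\theta)+B_2\succeq0$. The matrix $\nabla^2h(\theta)+\nabla^2g_1(\theta)+W+U$ lies between $0$ and $A+P$. Using $1+\lambda\le e^\lambda$ on eigenvalues, its determinant is therefore at most
        \[
            \det(A+P)=\det(I+A^{-1/2}PA^{-1/2})\det A\le e^{\tr(P)/\alpha}\det A\le e^{(\rho+1)t/\alpha}\det A.
        \]
    \end{enumerate}
    Thus $p_1(\theta,W+U)\le e^\eta p_2(\theta,W)$. Since $U$ does not depend on $W$, translation invariance gives
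    \[
        \int_{E_{\alpha+t}}p_1(\theta,W)\,dW=\int_{E_{\alpha+t}-U}p_1(\theta,W+U)\,dW\le e^\eta\int_{E_\alpha}p_2(\theta,W)\,dW.
    \]
    Multiplying by $\psi(\theta)$ and integrating over $\theta$ proves \eqref{eq:exchange} in this setting.

    \medskip\noindent
    \textbf{Part 2. Passage to the Limit.}
    Now let $h$ and $\theta_i$ be as in the statement. The function $h$ is the supremum of its affine minorants \citep[Theorem 12.1]{Roc70}. Countably many of them, $m_1,m_2,\dots$, suffice, by the Lindel\"of property applied to their open hypographs. The functions
    \[
        h_k=\frac1k\log\Big(\frac1k\sum_{j=1}^ke^{km_j}\Big)
    \]
    are smooth and convex, and $m_j-\frac{\log k}{k}\le h_k\le h$ for $j\le k$. Write $G_i(\theta)=g_i(\theta)+\frac12\theta^TW\theta$, take $\xi\sim\mathcal N(0,I)$ independent of $W$, and let $\theta_i^k$ minimize $h_k(\theta)+G_i(\theta)-\xi^T\theta/k$. By Part 1, the pair $(\theta_1^k,\theta_2^k)$ satisfies \eqref{eq:exchange}.

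    Fix $W\succ0$ and $\xi$. Comparing the values of this objective at $\theta_i^k$ and at $\theta_i$ gives
    \[
        (m_j+G_i)(\theta_i^k)\le(h+G_i)(\theta_i)+\frac{\log k+\xi^T(\theta_i^k-\theta_i)}{k}\qquad\text{for }j\le k.
    \]
    As $G_i$ grows quadratically, the case $j=1$ shows that $(\theta_i^k)_k$ is bounded. Any cluster point $\bar\theta$ then satisfies $(m_j+G_i)(\bar\theta)\le(h+G_i)(\theta_i)$ for all $j$. Taking the supremum over $j$ shows that $\bar\theta$ is the unique minimizer $\theta_i$. Hence $\theta_i^k\to\theta_i$ almost surely.

    Dominated convergence now gives \eqref{eq:exchange} for continuous $\psi$. Each side of \eqref{eq:exchange} integrates $\psi$ against a finite Borel measure on $\R^d$. Such measures are regular, so the inequality extends to Borel $\psi$.
\end{proof}

\subsection{Release of Noisy Approximate Minimizer}

\begin{proof}[Proof of Theorem \ref{thm:main}]
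    We may assume that $\delta<1$ and, after a translation, that $\theta_c=0$. Fix a Borel set $S$, and let $\D'$ be obtained from $\D$ by replacing one datapoint, say $z_n$, by $z_n'$. Put $t=L/\sigma^2$. Condition \eqref{eq:sigma} says that $\eta\le\varepsilon_1$ and $t\le\alpha_1$. In particular, \eqref{eq:tails} gives
    \begin{equation}\label{eq:bad}
        \Prob(W\notin E_{\alpha+t})\le\delta_1+\delta_3.
    \end{equation}

    \noindent\textbf{Re-Centering.} Let $c=\nabla\ell(0;z_n')-\nabla\ell(0;z_n)$, so that $\|c\|\le\Delta_c$. Let $\iota_C$ equal $0$ on $C$ and $+\infty$ elsewhere. For fixed $a$, define
    \begin{gather*}
        \sigma^2g_1(\theta)=\ell(\theta;z_n)-\nabla\ell(0;z_n)^T\theta,\qquad
        \sigma^2g_2(\theta)=\ell(\theta;z_n')-\nabla\ell(0;z_n')^T\theta,\\
        \sigma^2h(\theta)=\sum_{i<n}\ell(\theta;z_i)+r(\theta)+\iota_C(\theta)+\big(a+\nabla\ell(0;z_n')\big)^T\theta.
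    \end{gather*}
    By \eqref{eq:hessian}, Lemma \ref{lem:exchange} applies to these functions, and its minimizers are $\theta_1=\theta_\priv(\D,W,a+c)$ and $\theta_2=\theta_\priv(\D',W,a)$.

    \medskip\noindent\textbf{Solver Error.} With $R$ as in \eqref{eq:radius}, set
    \[
        \gamma(x)=\Prob(x+b\in S)\quad\text{and}\quad
        \psi(\theta)=\max\Big(0,\ \sup_{\|e\|\le R}\gamma(\theta+e)-\delta_2\Big)\in[0,1].
    \]
    The function $\psi$ is Borel: it is a supremum of continuous functions if $\tilde\sigma>0$, and otherwise $R=0$. Two points within distance $R$ of $\theta$ are at most $2R$ apart, so Lemma \ref{lem:gauss} and \eqref{eq:gaussnoise} give
    \begin{equation}\label{eq:sandwich}
        \gamma(x)-\delta_2\le\psi(\theta)\le e^{\varepsilon_2}\gamma(x)\quad\text{whenever }\|x-\theta\|\le R.
    \end{equation}
    By \eqref{eq:radius}, this applies to $x=\theta_\app$ and $\theta=\theta_\priv$, for either dataset, whenever $W\in E_\alpha$.

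    \medskip\noindent\textbf{Privacy Accounting.} On either dataset, the output lies in $S$ with probability $\E[\gamma(\theta_\app)]$. Since $W$ and $a$ are independent, we conclude that
    \begin{align*}
        \Prob(\M(\D)\in S)
        &\le\E\big[\psi(\theta_\priv(\D,W,a));E_{\alpha+t}\big]+\delta_1+\delta_2+\delta_3
            &&\text{by \eqref{eq:bad} and \eqref{eq:sandwich}}\\
        &\le e^{\varepsilon_0}\,\E\big[\psi(\theta_\priv(\D,W,a+c));E_{\alpha+t}\big]+\delta
            &&\text{by Lemma \ref{lem:gauss}, $W$ fixed}\\
        &\le e^{\varepsilon_0+\varepsilon_1}\,\E\big[\psi(\theta_\priv(\D',W,a));E_\alpha\big]+\delta
            &&\text{by Lemma \ref{lem:exchange}, $a$ fixed}\\
        &\le e^{\varepsilon}\,\Prob(\M(\D')\in S)+\delta
            &&\text{by \eqref{eq:sandwich}.}
    \end{align*}
    If $\Delta_c=0$ or $\tau=0$, then $c=0$ or $R=0$ respectively. The corresponding use of Lemma \ref{lem:gauss} is then unnecessary, which gives the last claim of the theorem.
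\end{proof}

\end{document}
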